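# Tight Approximation Bounds for Simultaneous Module and Multivoltage Assignment with Inter-Frame Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data path executes its schedule once per input frame, so its functional units switch both within frames and between them. Chen, Cong, and Xu showed how to maximize the number of low-Vdd operations in a scheduled data flow graph and, subject to that, minimize switching, provided that inter-frame switching is ignored. We determine what is achievable in polynomial time when it is counted. We assume that frames do not overlap, that a unit can change voltage between operations, and that switching is measured by Hamming distance. If all frames use the same binding, one assignment computation gives an optimal voltage assignment, for any number of levels, with at most 3 times the least total switching possible for such an assignment. The factor is 2 for expected switching under independent, identically distributed frames. Neither factor can be reduced by a constant unless P = NP. These lower bounds need only two voltage levels and constant word width, but the operation delays and the number of units grow with the instance. If the binding may change between frames and the number of units is the minimum, the problem can be solved exactly in polynomial time.

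**Key Words and Phrases:** Functional unit binding, hardness of approximation, high-level synthesis, inter-frame switching, low power design, multiple voltage

## 1. INTRODUCTION

The dynamic power of a data path depends on its supply voltages and on how often its signals toggle. High-level synthesis influences both. An operation with slack can run at a lower voltage, and operations with similar operands can share a functional unit (FU). The two decisions interact, because a slower operation holds its FU longer and leaves fewer ways to share it. The schedule is also executed repeatedly. After its last operation in one frame, an FU returns to its first operation in the next, and this transition consumes power too.

In Chang and Pedram [1995], low-power register binding was solved by network flow. In Chang and Pedram [1996], inter-frame transitions were included in FU binding, which led to an integer multicommodity flow problem. Lyuh and Kim [2003] gave a flow-based heuristic for binding with these transitions, and Kruse et al. [2001] derived lower bounds from an assignment relaxation. Integer programs and heuristics were also developed for FUs with several architectures [Davoodi and Srivastava 2006] and for FUs with fixed voltages [Chen, Cong, Fan, and Xu 2006].

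The closest work is Chen, Cong, and Xu [2006]. Their Theorem 1 states that, with two voltages, one min-cost flow maximizes the number of low-Vdd operations and then minimizes switching. Their Theorem 2 extends the construction to more voltages. They point out that the result ignores inter-frame switching, and they leave its inclusion as future work. We know of no earlier constant-factor guarantee or approximation threshold for the full objective.

In this article, we keep the voltage assignment exactly optimal and count the toggles both within and between frames. Under the model of Sections 2 and 3, we prove the following.

1. For a binding that is the same in every frame, total switching can be approximated within a factor of 3 in polynomial time. For expected switching under independent, identically distributed frames, the factor is 2. When the number of FUs is the minimum, the factor 3 can be obtained together with exactly optimal intra-frame switching. This strengthens the conclusion of the earlier theorem.
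2. For every $\varepsilon>0$, the respective factors $3-\varepsilon$ and $2-\varepsilon$ are NP-hard to achieve. This holds with two voltages, the minimum number of FUs, and constant word width, when the operation delays are part of the input.
3. With the minimum number of FUs, an exactly optimal binding can be computed in polynomial time if the binding may change from frame to frame.

The lower bound of $3-\varepsilon$ is the main technical contribution. It holds for toggle counts of actual bit traces, so it also applies to algorithms that inspect the traces.

Sections 2 and 3 present the architecture and power models. Section 4 gives the algorithms, Section 5 proves the matching lower bounds, and Section 6 concludes.

## 2. ARCHITECTURE MODEL

We adopt the architecture of Chen, Cong, and Xu [2006], in which an FU selects its supply voltage separately for each operation. Each operation type is bound separately. We therefore consider a set $V$ of $n$ operations of one type and $k\le n$ identical FUs.

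Operation $v$ has a fixed start time $\mathrm{start}(v)$ and a set of *allowed* voltage levels, namely those that respect its data dependencies and the latency bound. At level $\ell$, it occupies an FU during the nonempty interval $[\mathrm{start}(v),\mathrm{end}(v,\ell))$. The highest level, VddH, is always allowed and finishes earliest. In the dual-Vdd case, $v$ is *extendable* if the low level is allowed, and *extended* if it receives that level. Each frame finishes before the next begins.

We assume that $k$ FUs suffice when every operation runs at VddH. The resource bound is *tight* if some $k$ operations are then active simultaneously. Equivalently, $k$ is the minimum number of FUs, as in the earlier work.

## 3. POWER MODEL AND ANALYSIS

### 3.1 Voltage Gains

Running $v$ at level $\ell$ earns an integer *gain* $g(v,\ell)\ge0$. In the dual-Vdd case, the gains are 0 for the high level and 1 for the low level, so total gain counts extended operations. With more levels, the gains may be arbitrary.

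### 3.2 Switching Activity

Suppose the design is simulated for $K$ frames. Let $w_v^\phi$ be the bit vector on the input and output ports of $v$ in frame $\phi$. We call $(w_v^1,\dots,w_v^K)$ the *trace* of $v$. With $H$ denoting Hamming distance, the intra-frame and inter-frame toggle counts are

$$s(u,v)=\sum_{\phi=1}^{K}H(w_u^\phi,w_v^\phi),\qquad t(u,v)=\sum_{\phi=1}^{K-1}H(w_u^\phi,w_v^{\phi+1}).\tag{1}$$

These are the counts in Eqs. (6) and (7) of Chen, Cong, and Xu [2006]. The function $s$ is symmetric and satisfies the triangle inequality. Applying the triangle inequality for $H$ to each term of $t$ gives

$$t(u,v)\le s(u,u')+t(u',v')+s(v',v)\qquad\text{for all }u,u',v,v'.\tag{2}$$

For random traces, we may replace $s$ and $t$ by their expectations, and these properties remain true.

Write $\delta_v=t(v,v)$. We obtain a better bound under the additional condition

$$\delta_u+\delta_v\le 2t(u,v)\qquad\text{for all }u,v.\tag{3}$$

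Expected counts satisfy (3) when the frames are independent and identically distributed. To see this, suppose a given bit is 1 with probability $a$ in $u$ and $b$ in $v$. For each pair of consecutive frames, it contributes $2(a+b-2ab)-2a(1-a)-2b(1-b)=2(a-b)^2$ to $2t(u,v)-\delta_u-\delta_v$.

## 4. VOLTAGE ASSIGNMENT AND BINDING WITH INTER-FRAME SWITCHING

### 4.1 Problem Formulation

*Inputs.* A scheduled set of operations, their allowed levels and gains, the resource bound $k$, and the counts $s$ and $t$.

A *solution* assigns an allowed level to each operation and partitions $V$ into at most $k$ *chains*. The operations in a chain must have disjoint intervals. A solution is *voltage-optimal* if its total gain is maximum. For a chain $Q=(v_1,\dots,v_q)$ listed in execution order, let

$$P(Q)=\sum_{i<q}s(v_i,v_{i+1}),\qquad S(Q)=P(Q)+t(v_q,v_1).$$

For a solution, $P$ and $S$ denote the sums over its chains.

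*Objective.* Find a voltage-optimal solution with minimum $S$. We denote this minimum by OPT.

The earlier theorem minimizes $P$ in place of $S$.

### 4.2 Definitions and Problem Reduction

The term $t(v_q,v_1)$ couples the two ends of a chain, and a single-commodity flow does not record which ends belong together. We replace it with terms that each involve only one end. For a chain $Q$ with first operation $f$ and last operation $l$, define

$$\widehat S(Q)=2P(Q)+\tfrac12(\delta_f+\delta_l).$$

Bounding a closing edge by the path it closes is a familiar device in metric multidimensional assignment [Crama and Spieksma 1992; Bandelt et al. 1994]. Here the closing edge ends in the next frame, which accounts for the $\delta$ terms.

LEMMA 1. *Every operation $v$ of a chain $Q$ satisfies*

$$S(Q)\le 2P(Q)+\delta_v\qquad\text{and}\qquad\delta_v\le S(Q).$$

*Consequently, $S(Q)\le\widehat S(Q)\le3S(Q)$. Under (3), $\widehat S(Q)\le2S(Q)$.*

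PROOF. The triangle inequality gives $s(f,v)+s(v,l)\le P(Q)$. By (2),

$$t(l,f)\le s(l,v)+\delta_v+s(v,f)\le P(Q)+\delta_v,$$

$$\delta_v\le s(v,l)+t(l,f)+s(f,v)\le S(Q).$$

Averaging each inequality over $v=f$ and $v=l$ yields $S(Q)\le\widehat S(Q)\le2P(Q)+S(Q)\le3S(Q)$. Under (3), we have $\widehat S(Q)\le2P(Q)+t(l,f)\le2S(Q)$. □

### 4.3 Network Flow Formulation

We use an assignment form of the network of Chen, Cong, and Xu [2006]. The left side has a vertex $v^+$ for each operation and $k$ source vertices. The right side has a vertex $v^-$ for each operation and $k$ sink vertices. The edges are as follows.

| Edge | Present when | Gain | Cost |
|---|---|---|---|
| $(u^+,v^-)$ | $\mathrm{end}(u,\ell)\le\mathrm{start}(v)$ for some allowed $\ell$ | largest $g(u,\ell)$ over such $\ell$ | $2s(u,v)$ |
| $(u^+,\text{sink})$ | always | largest $g(u,\ell)$ over allowed $\ell$ | $\delta_u/2$ |
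| $(\text{source},v^-)$ | always | 0 | $\delta_v/2$ |
| $(\text{source},\text{sink})$ | always | 0 | 0 |

LEMMA 2. *A perfect matching of maximum gain, and of minimum cost subject to that, yields a solution that minimizes $\widehat S$ among the voltage-optimal solutions.*

PROOF. Start times increase along the edges $(u^+,v^-)$, so these edges of a perfect matching partition $V$ into paths. Each path uses one source and one sink, so there are at most $k$ paths. Give each operation the level that attains the gain of its outgoing edge. The result is a solution whose gain and $\widehat S$ equal the gain and cost of the matching. Conversely, the chains of any solution define a perfect matching of cost $\widehat S$ and at least the same gain. □

THEOREM 1. *With $\nu$ voltage levels and arbitrary gains, $O(n^3+\nu n^2)$ arithmetic operations suffice for each of the following.*

*(a) Finding a voltage-optimal solution with $S\le3\,\mathrm{OPT}$. If (3) holds, the same solution has $S\le2\,\mathrm{OPT}$.*

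*(b) Finding a solution that minimizes $P$ among the voltage-optimal solutions. If the resource bound is tight, every such solution has $S\le3\,\mathrm{OPT}$.*

PROOF. The graph is built in $O(\nu n^2)$ operations. Give each edge the weight $\text{cost}-B\cdot\text{gain}$, where $B$ exceeds the sum of all edge costs. A minimum-weight perfect matching is then a matching as in Lemma 2, and it can be found in $O(n^3)$ operations [Edmonds and Karp 1972]. Its solution has $S\le\widehat S$, and its $\widehat S$ is at most that of a solution attaining OPT. Lemma 1 now gives (a).

For (b), use cost $s(u,v)$ on $(u^+,v^-)$ and cost 0 elsewhere. The proof of Lemma 2 applies with $P$ in place of $\widehat S$. Suppose the bound is tight, and let $W$ be a set of $k$ operations that are active simultaneously at VddH. Every chain of every solution contains exactly one member of $W$. Applying Lemma 1 to a solution attaining OPT gives $\sum_{v\in W}\delta_v\le\mathrm{OPT}$. A solution as in (b) has $P\le\mathrm{OPT}$, so Lemma 1 gives

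$$S\le2P+\sum_{v\in W}\delta_v\le3\,\mathrm{OPT}.\qquad\square$$

Part (b) applies in particular to the solutions described in Theorem 1 of Chen, Cong, and Xu [2006].

### 4.4 Extension for Rotating Bindings

Suppose the resource bound is tight and the controller may change the binding between frames. A *rotating solution* of period $F$ is a cyclic sequence of $F$ voltage-optimal solutions, each with an assignment of its $k$ chains to the FUs. Consecutive operations on an FU are charged $s$ within a frame and $t$ across a frame boundary. The cost is the total charge divided by $F$. The next proof uses no special property of $s$ and $t$, so they may also be the expected per-frame counts of a stationary input.

The construction adds voltage gains to the assignment relaxation of Kruse et al. [2001]. It reads the result as a periodic schedule, as is done for vehicles in Orlin [1982].

THEOREM 2. *If the resource bound is tight, a rotating solution of minimum cost over all periods can be found in $O(n^3+\nu n^2)$ arithmetic operations. It is described by one solution and a permutation of its chains, and its cost is at most OPT.*

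PROOF. Remove the sources and sinks, and give $(u^+,v^-)$ cost $s(u,v)$. For every $u,v$, add a parallel *wrap edge* $(u^+,v^-)$ with cost $t(u,v)$ and the largest allowed gain of $u$.

A perfect matching defines one chain for each of its wrap edges, so it has at least $k$ wrap edges. Using scaled weights as before, first minimize the number of wrap edges, then maximize gain, and then minimize cost. The resulting matching has $k$ wrap edges, the maximum gain $G^*$ of a solution, and some cost $c^*$. Let each FU follow the wrap edge of its current chain into the next frame. This is a rotating solution of cost $c^*$.

Now take any rotating solution of period $F$. Its transitions form an $F$-regular bipartite multigraph, which splits into $F$ perfect matchings by König's theorem. These have $Fk$ wrap edges in total, so each has exactly $k$. Each therefore has gain at most $G^*$. Their total gain is at least $FG^*$, so each has gain $G^*$, and hence cost at least $c^*$. Taking $F=1$ shows that $c^*\le\mathrm{OPT}$. □

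The period is the order of the permutation and may be large. Our cost does not include the additional control logic.

## 5. OPTIMALITY STUDY

We return to bindings that are the same in every frame and show that both factors in Theorem 1(a) are best possible. We first express binding as the routing of tokens. We then show that it is hard to tell whether all tokens or almost none can return to their starting places. Finally, we choose traces that make this difference expensive. Throughout this section, a *constant* may depend on the accuracy parameters but not on the instance size.

### 5.1 Switching Networks

A *network* on a finite set $X$ of *wires* is a sequence of stages. A stage is either a *wiring*, which is a fixed permutation of $X$, or a partition of $X$ into *junctions*. One token starts on each wire. A *routing* chooses a permutation within each junction and thereby *realizes* a permutation of $X$. When we describe a stage, the wires not mentioned stay unchanged.

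The *mirror* of a network has the stages in reverse order and the wirings inverted. It realizes exactly the inverse permutations.

These networks are essentially the products of symmetric groups that Garey et al. [1980] used to prove circular-arc coloring NP-complete. We need a version with a gap. Gaps for disjoint paths in acyclic graphs were obtained by Chalermsook et al. [2014] and, in the parameterized setting, by Włodarczyk [2024]. Our application also requires constant depth and a returning token on every wire, so we give a direct construction.

A family of networks is *bounded* if the number of stages and the junction sizes are bounded by constants. A token can then reach at most a constant number $\Delta$ of final wires, and each final wire can be reached from at most $\Delta$ initial wires. Greedy coloring therefore gives, in polynomial time, a *separating coloring*

$$\chi:X\to\mathbb Z_m\setminus\{0\},\qquad m=2\Delta+2,$$

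with $\chi(x)\ne\chi(x')$ whenever $x'\ne x$ and a token can travel from $x$ to $x'$.

Let $N$ be a network on $X$, let $Z$ be a finite set, and let $\alpha_x$ be a permutation of $Z$ for each $x\in X$. The *lift* $N[\alpha]$ is the following network on $X\times Z$:

1. Apply the wiring $(x,z)\mapsto(x,\alpha_x^{-1}z)$.
2. Run a separate copy of $N$ for each value of the second component.
3. Apply the wiring $(x,z)\mapsto(x,\alpha_xz)$.

A token travels from $(x,z)$ to $(x',\alpha_{x'}\alpha_x^{-1}z)$ for some $x'$. It *errs* if $x'\ne x$. A token that does not err ends on its starting wire.

LEMMA 3. *(a) If $N$ realizes $\pi$ and $\alpha_{\pi(x)}=\alpha_x$ for all $x$, then $N[\alpha]$ realizes $\pi\times\mathrm{id}$.*

*(b) Suppose every routing of $N$ fixes at most a fraction $\eta$ of a set $X_0\subseteq X$. Then, in every routing of $N[\alpha]$, at most a fraction $\eta$ of the tokens starting in $X_0\times Z$ do not err.*

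PROOF. For (a), use $\pi$ in every copy. For (b), note that the first wiring permutes $X_0\times Z$, and apply the hypothesis to each copy. □

### 5.2 From Networks to Schedules

A *marked network* assigns a trace to each wire at each stage boundary, including the initial and final ones. All inputs and outputs of a junction must carry the same trace. A token pays $s$ between the consecutive traces it visits, and it pays $t$ from its last trace to its first. The cost of a routing is the total paid by all tokens.

LEMMA 4. *From a marked network on $k$ wires, one can construct in polynomial time a dual-Vdd instance with tight resource bound $k$ whose OPT equals the minimum routing cost. Every operation has delay $p$ at the high level and $p+2$ at the low level, where $p$ is polynomially bounded.*

PROOF. We build $k$ sequences of operations, called *strands*, which correspond to the wires at every moment. Each strand has one operation in each round $\rho=0,1,\dots$. This operation starts at time $\rho p+o$, where $o$ is the strand's current *offset*, and it carries the current trace of the strand's wire. The initial offsets are $0,2,\dots,2k-2$.

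Between consecutive rounds, at most one strand increases its offset, by 1 or by 2. An operation is extendable exactly when it is followed by an increase of 2. To *move* a strand from an even offset to a larger even offset, increase the offset by 1, then by 2 as often as needed, and finally by 1. All other strands rest at even offsets during the move.

We process the stages in order. Between stages, the offsets are distinct and even.

- For a wiring, update the correspondence between strands and wires, and add one round with the new traces.
- For each junction with at least two wires, move its strands one at a time to a common new even offset. Then move them one at a time to distinct new even offsets.

Each new offset is the next even number above all those used so far. The offsets and the number of rounds are thus polynomially bounded. Let $p$ be one more than the largest offset.

The operations of round 0 are all active at time $2k-2$, so the resource bound is tight. The strands themselves form a solution in which every extendable operation is extended. Hence the voltage-optimal solutions are exactly those that extend all of them. Fix these levels.

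Define a *gap* as the closed interval from the end of an operation to the start of the next operation on its strand. A gap has length 1 after an increase of 1, and is a single point otherwise. Gaps following different rounds are disjoint. Two gaps following the same round meet only if they contain the same even offset, and no gap contains two even offsets. The gaps therefore fall into mutually disjoint groups, each with a common point.

Consider a group whose union is $[\tau,\tau']$. Every strand outside the group runs a single operation throughout $[\tau-\frac12,\tau'+\frac12]$. The operations ending in the group are all active at $\tau-\frac12$, and those starting in it are all active at $\tau'+\frac12$. There are only $k$ FUs, so the starting operations must take over the FUs of the ending ones. Any bijection between them is legal, because the gaps have a common point.

Every group with more than one member arises while a junction is processed, and consists of strands of that junction. When its last strand reaches the common offset, the group is the whole junction. Thus the FUs can be permuted arbitrarily within each junction, and in no other way. They follow exactly the trajectories of tokens in routings. Traces change only at wirings, so the costs agree. □

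These instances arise from ordinary data flow graphs. Let each operation add 0 to its own primary input, which supplies the desired trace. Counting both the input and the output doubles every cost and changes no ratio. To make an operation nonextendable, schedule a consumer of another type at its VddH finishing time.

### 5.3 A Gap for Returning Tokens

We use the following consequence of the PCP theorem [Arora et al. 1998] and parallel repetition [Raz 1998], applied to the regular formulas of Feige [1998].

**Label Cover.** *For every $\eta_0>0$, there are a degree $d$ and an alphabet $\Sigma$ for which the following problem is NP-hard. The input is a simple $d$-regular bipartite graph $(U,U',E)$ with a set of permitted label pairs for each edge. In a YES instance, some labeling of the vertices by $\Sigma$ satisfies every edge. In a NO instance, every labeling satisfies at most a fraction $\eta_0$ of the edges.*

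The usual statement has different constant degrees on the two sides. Taking the product of an instance with its transpose makes them equal. This preserves satisfiability. It also does not increase the satisfiable fraction, since fixing the edge in one factor leaves a labeling of the other.

The next reduction turns inconsistent labels into conflicts, following Feige et al. [1996]. It thins the conflicts with a disperser-type coloring, in the spirit of Trevisan [2001]. We place the conflicts in a grid so that a token that leaves its route can never return.

LEMMA 5. *For every $\eta\in(0,1)$, there is a polynomial-time reduction from Label Cover, with a suitable $\eta_0$, to a bounded network $N_1$ on a set $X_1$ and a subset $X_0\subseteq X_1$. The ratio $J=|X_1|/|X_0|$ is a constant integer. For a YES instance, some routing fixes every wire of $X_0$. For a NO instance, every routing fixes at most $\eta|X_0|$ wires of $X_0$.*

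PROOF. *Parameters.* Put $L=\lceil2/\eta\rceil$ and $\eta_0=\eta/(2L)$, and take the corresponding $d$ and $\Sigma$. Let $r=|\Sigma|^{L-1}$ and $\xi=\eta_0/(2r)$. A *test* is a tuple $(i,j,a,b)$ with $1\le i<j\le L$, $a\in\Sigma^{[L]\setminus\{i\}}$, and $b\in\Sigma^{[L]\setminus\{j\}}$. Let $\mathcal T$ be the set of tests.

We choose a constant $C$ divisible by $L$ and a map $\kappa:[C]^L\to\mathcal T$ with the following *rectangle property*. If all but two arguments are fixed, and each of those two ranges over a set of size at least $\xi C$, then $\kappa$ takes every value. A uniformly random map fails with probability at most

$$L^2C^{L-2}4^C|\mathcal T|\exp(-\xi^2C^2/|\mathcal T|).$$

This is below 1 for large $C$. The map has constant size, so it can be built into the reduction.

*Points and lines.* A *point* $\omega$ consists of indices $c_1,\dots,c_L\in[C]$ and an edge $e_{ij}\in E$ for each $i<j$. Denote the ends of $e_{ij}$ by $u_{ij}\in U$ and $u_{ji}\in U'$. The $i$th *coordinate* of $\omega$ is $(c_i,(u_{ij})_{j\ne i})$. The $L$ coordinates determine the point.

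An *$i$-line* is a maximal set of points that agree in all coordinates other than the $i$th. Every line has $Cd^{L-1}$ points. An $i$-line $A$ determines the vertices $u_{ji}$ for $j\ne i$. It has $r$ *tracks* $(A,a)$, one for each $a\in\Sigma^{[L]\setminus\{i\}}$, where $a_j$ is read as a label for $u_{ji}$.

Suppose the indices of $\omega$ satisfy $\kappa(c_1,\dots,c_L)=(i,j,a,b)$. Let $A$ and $A'$ be the $i$-line and the $j$-line through $\omega$. If the labels $b_i$ for $u_{ij}$ and $a_j$ for $u_{ji}$ violate $e_{ij}$, we call $\omega$ a *conflict* between the tracks $(A,a)$ and $(A',b)$.

Color the Label Cover vertices with $d^2$ colors so that distinct vertices with a common neighbor differ. Replace each vertex in the $i$th coordinate of $\omega$ by its color, and let $h_i(\omega)$ be the rank of the resulting tuple in a fixed enumeration. Along an $i$-line, $h_i$ is injective and every other $h_j$ is constant. Define the *time* of $\omega$ as $\sum_ih_i(\omega)$. There are only constantly many times, and the points of a line have distinct times.

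*The network.* The wires are the tracks, together with one *spare* wire for each point. The set $X_0$ contains one arbitrary track of each line. The token starting there is called the token of that line. Thus $J=r+Cd^{L-1}/L$, which is a constant integer.

The first and last stages each join all tracks of each line in one junction. In between, the conflicts are processed in order of time. A conflict between tracks $x$ and $x'$ uses three stages:

1. the junction $\{x,x'\}$;
2. the wiring that exchanges $x'$ with the conflict's spare wire;
3. the junction $\{x,x'\}$ again.

One of the two arriving tokens, chosen freely, is thereby parked on the spare wire for good. The other may leave on either track. Conflicts with the same time involve different lines and can share their stages, so the network is bounded.

*YES instances.* Send the token of each line to the track given by a satisfying labeling. No conflict joins two of these tracks. At each conflict that such a token meets, park the other token and keep this one on its track. The last stage returns it to its starting wire.

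*NO instances.* Fix a routing, and call a line *successful* if its token returns to its starting wire.

We claim that such a token leaves every conflict on the track on which it arrived. Suppose the token of an $i$-line $A$ first changes track at a conflict $\omega$, moving onto a $j$-line with $j\ne i$. Any two consecutive conflicts that it meets lie on a common line and have increasing times. Hence none of $h_1,\dots,h_L$ ever decreases along its route. At the first conflict after $\omega$, if there is one, $h_j$ strictly increases. But $h_j$ equals $h_j(\omega)$ throughout $A$. The token therefore meets no later conflict on $A$ and cannot return, which proves the claim.

Each successful line thus has a well-defined track, and we call its tuple the *label* of the line. No conflict joins the tracks of two successful lines, since one of their tokens would be parked.

Choose a point uniformly at random, and let $\mathcal E_i$ be the event that its $i$-line is successful. Fix $i<j$, and condition on everything except $c_i$, $c_j$, and $e_{ij}=(u,u')$. The $i$-line now depends only on $(u',c_j)$, and the $j$-line only on $(u,c_i)$.

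Call $a$ *popular* at $u'$ if at least $\xi C$ values of $c_j$ give a successful $i$-line with label $a$. Define popular labels $b$ at $u$ in the same way. Choose one popular label at each vertex that has one. Label $u'$ with the corresponding $a_j$ and $u$ with the corresponding $b_i$, and label the remaining vertices arbitrarily.

Suppose both ends of an edge have chosen popular labels, $a$ at $u'$ and $b$ at $u$. By the rectangle property, some point over this edge has test $(i,j,a,b)$ and lies on successful lines with these labels. That point cannot be a conflict, so the edge is satisfied. Such edges therefore form at most a fraction $\eta_0$ of $E$. At a vertex with no popular label, fewer than $r\xi C$ indices give a successful line. Removing the conditioning, we obtain

$$\Pr[\mathcal E_i\cap\mathcal E_j]\le\eta_0+2r\xi=2\eta_0.$$

The Bonferroni inequality now gives $\sum_i\Pr[\mathcal E_i]\le1+L^2\eta_0$. All lines have the same size, so the fraction of successful lines is

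$$\frac1L\sum_i\Pr[\mathcal E_i]\le\frac1L+L\eta_0\le\eta.\qquad\square$$

Lemma 5 controls only the tokens of $X_0$, whereas every FU contributes to the binding cost. To control the other tokens, we record the outcome of the network and then run its mirror. This is the compute-and-uncompute idea of Bennett [1973].

LEMMA 6. *For every $\eta\in(0,1)$, it is NP-hard to distinguish bounded networks that realize the identity (YES) from those in which every routing fixes at most a fraction $\eta$ of all wires (NO).*

PROOF. Take $N_1$ from Lemma 5, with a separating coloring $\chi$ into $\mathbb Z_m\setminus\{0\}$. Let $\mu=\chi$ on $X_0$ and $\mu=0$ elsewhere, and let $\alpha_x$ be addition of $\mu(x)$ in $\mathbb Z_m$. Define $N_2$ on $X_2=X_1\times\mathbb Z_m$ as $N_1[\alpha]$, followed by a copy of the mirror of $N_1$ for each value of the second component.

In the YES case, $N_1$ realizes a permutation $\pi$ that fixes $X_0$ pointwise and hence preserves $\mu$. By Lemma 3(a), the lift realizes $\pi\times\mathrm{id}$. Using $\pi^{-1}$ in the mirrors gives the identity.

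In the NO case, a token from $X_0\times\mathbb Z_m$ that errs in the lift changes its second component, and the mirrors cannot change it back. By Lemma 3(b), every routing of $N_2$ fixes at most a fraction $\eta$ of $X_0\times\mathbb Z_m$.

Partition $X_2$ into equal sets $Y_1,\dots,Y_J$. For each $j$, rename the wires of $N_2$ to obtain a network $N_2^j$ in which $Y_j$ plays the role of $X_0\times\mathbb Z_m$. Let $\chi_j$ be a separating coloring of $N_2^j$, with a common constant modulus $m'$. On $X=X_2\times\mathbb Z_{m'}^J$, run the lifts

$$N_2^1[\alpha^1],\ \dots,\ N_2^J[\alpha^J]$$

in series, where $\alpha_x^j$ adds $\chi_j(x)$ to the $j$th component of $\mathbb Z_{m'}^J$. This network is bounded. In the YES case, it realizes the identity by Lemma 3(a).

A token that errs in the $j$th lift changes its $j$th component, which no other lift affects. A token fixed by the whole network therefore never errs, and it enters every lift on its starting wire. In the NO case, Lemma 3(b) for the $j$th lift shows that at most a fraction $\eta$ of $Y_j\times\mathbb Z_{m'}^J$ is fixed. These sets partition $X$. □

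### 5.4 Concentrating the Transitions

To approach the factor 3, the inter-frame cost of a token must be nearly twice its intra-frame cost. We will use words made of many counters, each of which should advance once per frame. Routing errors will concentrate almost all the advances on a few counters. The following process, modeled on a countercurrent heat exchanger, has this effect.

Fix $D\ge5$, and put $T=D^2$ and $\Lambda=[D]\times[T]$. Call $\{q\}\times[T]$ *class $q$*. The *program* performs the following for $q=1,\dots,D$:

1. Perform *count step $q$*.
2. If $q<D$, offer the $T^2$ transpositions of $(q,i)$ with $(q+1,j)$, in lexicographic order of $(i,j)$.

Let $\tau_1,\dots,\tau_R$ be all the offered transpositions in order, where $R=(D-1)T^2$. Given $\beta\in\{0,1\}^R$, place a pebble at $\lambda\in\Lambda$ and run the program, applying $\tau_\rho$ exactly when $\beta_\rho=1$. Let $\zeta(\lambda,\beta)$ be the number of $q$ for which the pebble is in class $q$ at count step $q$.

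LEMMA 7. *We have $\zeta(\lambda,0)=1$ for every $\lambda$. For independent uniform $\lambda$ and $\beta$, we have $\mathbb E|\zeta-1|\ge2(1-4/D)$.*

PROOF. A pebble that never moves is counted exactly once. For each fixed $\beta$, a uniformly placed pebble stays uniformly distributed, so $\mathbb E\zeta=1$. Since $|\zeta-1|=\zeta-1+2\cdot\mathbf 1[\zeta=0]$, it suffices to show that $\Pr[\zeta\ne0]\le4/D$.

Suppose the pebble starts at $(q+1,j)$ with $q\ge1$. It is neither moved nor counted before the exchange between classes $q$ and $q+1$. If it finishes that exchange in class $q$, it is never moved or counted afterward, and $\zeta=0$.

View the transpositions of this exchange as the cells of a $T\times T$ grid. The pebble first meets cell $(1,j)$. After a cell $(i',j')$, it is equally likely to be at $(q,i')$ or at $(q+1,j')$, independently of the past. In the first case, it proceeds right to cell $(i',j'+1)$. In the second, it proceeds down to cell $(i'+1,j')$.

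The pebble finishes in class $q+1$ only if it takes $T$ downward steps before $T-j+1$ rightward steps. This requires at least $T$ downward outcomes among the first $2T-j$ fair coin tosses. Their number has mean $T-j/2$ and variance at most $T/2$. By Chebyshev's inequality, the probability is at most $2T/j^2$. The pebble starts in class 1 with probability $1/D$, so

$$\Pr[\zeta\ne0]\le\frac1D+\frac1T\Bigl(D+\sum_{j>D}\frac{2T}{j^2}\Bigr)\le\frac4D.\qquad\square$$

### 5.5 Matching Lower Bounds

THEOREM 3. *For every $\varepsilon\in(0,1)$, it is NP-hard to approximate OPT within a factor of $3-\varepsilon$. On instances satisfying (3), it is NP-hard to approximate OPT within a factor of $2-\varepsilon$.*

*Both statements hold for dual-Vdd instances with a tight resource bound and explicitly given traces, whose word width and length $K$ depend only on $\varepsilon$. All operations have delay $p$ at the high level and $p+2$ at the low level, where $p$ is polynomially bounded and part of the input.*

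PROOF. By Lemma 4, it suffices to establish the gaps for the minimum routing cost of a marked network.

*The factor 3.* Choose an integer $D>12/\varepsilon$, set $K=D$, and take $T$, $\Lambda$, and $R$ from Section 5.4. Let $N$ be a network on $X$ from Lemma 6 with $\eta=1/(RD)$, and let $\chi$ be a separating coloring of $N$ into $\mathbb Z_m$.

Let $\Psi$ be the set of all tuples $\psi=(\psi_1,\dots,\psi_R)$ of functions $\psi_\rho:\mathbb Z_m\to\{0,1\}$. We use one counter for each pair $(\psi,\lambda)\in\Psi\times\Lambda$. The number of counters, $M=|\Psi||\Lambda|$, is constant.

The wires of the new network are all triples $(x,\gamma,\theta)$, where

$$x\in X,\qquad\gamma=(\gamma_\psi)_{\psi\in\Psi}\in\mathrm{Sym}(\Lambda)^\Psi,\qquad\theta\in\mathbb Z_{2D}^{\Psi\times\Lambda}.$$

Their number $k$ is a constant multiple of $|X|$. The network follows the program of Section 5.4.

- For count step $q$, it applies the wiring that adds 1 to $\theta_{\psi,\lambda}$ whenever $\gamma_\psi(\lambda)$ lies in class $q$.
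- For the transposition $\tau_\rho$, it applies a lift $N[\alpha]$. Here $\alpha_x$ replaces each $\gamma_\psi$ by $\tau_\rho^{\psi_\rho(\chi(x))}\gamma_\psi$ and leaves $\theta$ unchanged.

Encode $\mathbb Z_{2D}$ by the Johnson counter code:

$$\mathrm{code}(i)=1^i0^{D-i},\qquad\mathrm{code}(D+i)=0^i1^{D-i}\qquad(0\le i<D).$$

The Hamming distance between two codewords equals the cyclic distance between their arguments. At every stage boundary, give the wire $(x,\gamma,\theta)$ the trace

$$w^\phi=\bigl(\mathrm{code}(\theta_{\psi,\lambda}+\phi)\bigr)_{\psi,\lambda},\qquad\phi=1,\dots,K.$$

Each junction lies in one copy of $N$, where $\theta$ is constant. This is therefore a marked network, and its word width $MD$ is constant.

Fix a routing and a token. Each count step advances exactly $|\Psi|T$ counters by one, and the lifts change no trace. The token thus pays exactly $KD|\Psi|T=KM$ within frames.

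Suppose its first component changes from $x_\rho$ to $x'_\rho$ in the $\rho$th lift. That lift multiplies $\gamma_\psi$ on the left by $\tau_\rho^{\beta_\rho(\psi)}$, where

$$\beta_\rho(\psi)=\psi_\rho(\chi(x_\rho))\oplus\psi_\rho(\chi(x'_\rho)).$$

So $\gamma_\psi(\lambda)$ moves exactly as a pebble driven by $\beta(\psi)$. If $\gamma^0$ is the token's initial second component, its counter $(\psi,\lambda)$ advances $\zeta(\gamma^0_\psi(\lambda),\beta(\psi))$ times in total. This number lies between 0 and $D$. In the next frame, the token's first trace has advanced every counter once. By (1), the inter-frame cost of the token is

$$(K-1)\sum_{\psi,\lambda}\bigl|\zeta(\gamma^0_\psi(\lambda),\beta(\psi))-1\bigr|=(K-1)\sum_{\psi,\lambda}\bigl|\zeta(\lambda,\beta(\psi))-1\bigr|.\tag{4}$$

The equality holds because each $\gamma^0_\psi$ is a permutation of $\Lambda$.

In the YES case, realize the identity in every copy of $N$. Then $\beta(\psi)=0$ for every token and every $\psi$, so (4) vanishes by Lemma 7. The minimum routing cost is $kKM$.

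In the NO case, consider any routing. By Lemma 3(b), at most $\eta k$ tokens do not err in any given lift. Hence at least $(1-R\eta)k=(1-1/D)k$ tokens err in all $R$ lifts.

Fix such a token. For every $\rho$, the colors $\chi(x_\rho)$ and $\chi(x'_\rho)$ are distinct. They are determined by the token's route, so they do not depend on the summation index $\psi$. For uniform $\psi\in\Psi$, the vector $\beta(\psi)$ is therefore uniform in $\{0,1\}^R$. By Lemma 7, (4) is at least $2(K-1)M(1-4/D)$. Since $K=D$, the routing costs at least

$$kKM\Bigl[1+2\Bigl(1-\frac1D\Bigr)^2\Bigl(1-\frac4D\Bigr)\Bigr]\ge kKM\Bigl(3-\frac{12}D\Bigr)>(3-\varepsilon)\,kKM.$$

*The factor 2.* Choose an integer $K>2/\varepsilon$. Take a network on $k$ wires from Lemma 6 with $\eta=1/K$, and a separating coloring $\chi$ into $\mathbb Z_m$. Add an identity wiring at each end.

All traces will be constant across frames. At the initial and final boundaries, wire $x$ carries the unit vector in $\{0,1\}^m$ indexed by $\chi(x)$. At every other boundary, it carries the zero vector. Constant frames are trivially independent and identically distributed, and every $\delta_v$ is 0, so (3) holds.

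A token pays $2K$ if it returns to its starting wire, and $2K+2(K-1)$ otherwise. The minimum cost is therefore $2Kk$ in the YES case. In the NO case, it is at least

$$2Kk\bigl[1+(1-1/K)^2\bigr]>(2-\varepsilon)\,2Kk.\qquad\square$$

Theorem 3 concerns algorithms that keep the voltage assignment optimal, as the objective in Section 4.1 requires. If the levels in Lemma 4 are fixed in advance, the same bounds follow for single-Vdd binding of operations with two different delays.

## 6. CONCLUSIONS AND FUTURE WORK

In this article, we included inter-frame switching in simultaneous voltage assignment and FU binding. For a binding repeated in every frame, with optimal voltage gain and Hamming toggle counts, the best constant factor achievable in polynomial time is exactly 3 unless P = NP. It is exactly 2 for expected counts under independent, identically distributed frames. One assignment computation attains both factors. With the minimum number of FUs, allowing the binding to rotate makes exact optimization possible in polynomial time.

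These are worst-case results, and we report no experiments. The lower bounds use delays that grow with the instance, so better factors may be possible for a fixed library of short delays. As in the earlier work, our objective gives voltage gain priority over switching. Minimizing a single energy function, in which each toggle is weighted by its supply voltage, is left for future work.
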